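# Counting the local minimizers created by mass lumping in inverse optimal control

Claude

*Autonomous unpublished manuscript*

**Abstract** Does a discretized inverse optimal control problem have the same local minimizers as the continuous one once the mesh is fine? We study this question for box-constrained linear-quadratic lower level problems with a continuous kernel, finitely many parameters, and a tracking-type upper level objective. We work near parameters at which the control meets its bounds transversally and the Gauss–Newton matrix $H_0$ is positive definite. There, the Hessian of the reduced objective equals $H_0+H_+-H_-$, where $H_\pm$ are positive semidefinite integrals over the free boundary. Suppose that the bounds are imposed node by node, as in mass lumping, and that the discrete problems are in general position, which holds for almost all nodal bounds. We prove that the number of discrete local minimizers near a nondegenerate critical point, averaged over the linear term of the objective, converges to
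$$\frac{\det(H_0+H_+)}{|\det(H_0+H_+-H_-)|}.$$
This limit does not depend on the meshes. It is positive at saddle points and local maximizers, and it can be arbitrarily large for Poisson's equation. A similar formula counts the C-stationary points of each index. Variational discretizations with convergent gradients are free of this defect.

**Keywords** Bilevel optimal control · Inverse optimal control · Mass lumping · Monge–Ampère measure · Spurious local minimizers

**Mathematics Subject Classification** 49M25 · 49N45 · 65N30 · 90C26 · 90C33

## 1 Introduction

In inverse optimal control, parameters in the cost function of an optimal control problem are identified from observations of its solution. Dempe, Harder, Mehlitz, and Wachsmuth [5] treated this task for linear-quadratic lower level problems with control constraints and finitely many parameters. They derived conditions of C-stationarity type and a globally convergent algorithm. Their numerical example has several local minimizers. It is discretized with mass lumping, so that the projection formula for the control holds node by node. We ask how many local minimizers such a discretized problem has, compared with the continuous one, when the mesh is fine.

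Later work on these and related models concerns global methods [6], the computation of stationary points [11], and stationarity conditions [8,18]. Error estimates for mass lumping are available for single-level problems [13]. Such estimates locate discrete solutions but do not count them. If the discrete objectives converged in $C^2$, nondegenerate critical points would be in one-to-one correspondence, as is known for empirical risks with smooth losses [12].

The closest work we know is by Wang, Díaz, and Jiang [17]. They show that a nonsmooth empirical risk can have spurious local minimizers which approach saddle points of the population risk. They also bound the probability and the expected number of these points from below. In our setting, the discretization is deterministic, the nonsmoothness is defined implicitly by the lower level problem, and the mean number has an exact finite limit. We are not aware of an earlier formula of this kind.

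The mechanism is as follows. Whenever a node becomes active, the discrete objective has a kink. Under refinement, the kinks become weaker and denser at the same rate. In the limit, the convex kinks contribute a matrix $H_+$ to the Hessian, and the concave kinks contribute $-H_-$. Discrete local minimizers avoid the concave kinks, so their density does not involve $H_-$.

Theorem 5.1 makes this precise. It applies to nodal discretizations in general position, and to parameters with a transversal free boundary and a positive definite Gauss–Newton matrix $H_0$. After averaging over the linear term of the objective, the limit density of the discrete C-stationary points of index $l$ is the coefficient of $\tau^l$ in
$$\det(H_0+H_++\tau H_-).$$
The points of index zero are the local minimizers. Theorem 6.1 derives consequences for individual linear terms. In particular, strict discrete local minimizers can converge to a nondegenerate local maximizer of the continuous problem.

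Counting critical points by averaging over linear functionals is classical, see [2] and the Kac–Rice formulas in [1]. The index of a C-stationary point is due to [10]. Our general position is the linear independence condition for complementarity problems, see [15], whose genericity was studied in [16]. Surface integrals similar to $H_\pm$ appear in second-order conditions for bang-bang controls [3]. The main difficulty here is that the kinks bend each other and may intersect at arbitrarily small angles. We overcome it by comparison with a convex inverse problem that has the same kinks, to which Aleksandrov's continuity theorem for Monge–Ampère measures applies.

Section 2 states the problem, and Sect. 3 collects preliminaries. In Sect. 4, we compute the Hessian of the continuous reduced objective. The counting formula is proved in Sect. 5. Section 6 contains consequences and examples, and Sect. 7 names the questions left open.

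## 2 Problem statement

We use one notation for the continuous problem and its discretizations. The index $h$ runs through a sequence of positive numbers tending to zero. The value $h=0$ denotes the continuous problem and is usually omitted. After elimination of the state, the lower level problem reads
$$
\tfrac12\|\mathtt S_h[u]-\mathtt P[x]\|_{\mathcal M}^2+\tfrac\sigma2\int(u-\mathtt Q[x])^2\,d\mu_h\to\min_u,\qquad a_h\le u\le b_h,
\tag{OC$_h(x)$}
$$
where $\mathtt S_h[u]:=\int u\,G_h\,d\mu_h$ and all unmarked integrals with respect to $\mu_h$ extend over $\overline\Omega$. Let $u_h(x)\in L^2(\mu_h)$ be its unique solution, and set
$$
\gamma_h(x):=\tfrac12\|\mathtt S_h[u_h(x)]-y_o\|_{\mathcal M}^2+\tfrac\beta2\int(u_h(x)-u_o)^2\,d\mu_h .
$$
The upper level problem is
$$
\gamma_h(x)+c\cdot x\to\min_{x\in\mathbb R^n}.
\tag{IOC$_h(c)$}
$$
We call $c\in\mathbb R^n$ the *tilt*. A term of this form is part of the objective in [5, (18)]. We impose no constraint on $x$, i.e., we count points in the interior of the parameter polytope of [5]. Since $\mathtt P$ and $\mathtt Q$ may be affine, a polytope of lower dimension can be treated by parametrizing its affine hull.

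Let $\Pi_h$ be the pointwise projection onto $[a_h,b_h]$, and define
$$
\mathtt K_h[f](\omega):=\sigma^{-1}\langle G_h(\omega),\mathtt S_h[f]\rangle_{\mathcal M},\qquad
\ell_h(x)(\omega):=\mathtt Q[x](\omega)+\sigma^{-1}\langle G_h(\omega),\mathtt P[x]\rangle_{\mathcal M}.
$$
The lower level optimality condition says that $u_h(x)=\Pi_hz_h(x)$, where $z_h(x)\in C(\overline\Omega)$ is the unique solution of
$$
z+\mathtt K_h[\Pi_hz]=\ell_h(x). \tag{1}
$$
We use this formula to define $u_h(x)$ on all of $\overline\Omega$. The following assumption is in force throughout.

**Assumption 2.1** The set $\Omega\subset\mathbb R^d$ is open and bounded, $\mu$ is Lebesgue measure on $\Omega$, and $\mathcal M$ is a Hilbert space. We have $\sigma>0$, $\beta\ge0$, $y_o\in\mathcal M$, and $u_o\in C(\overline\Omega)$. The maps $\mathtt P\colon\mathbb R^n\to\mathcal M$ and $\mathtt Q\colon\mathbb R^n\to C(\overline\Omega)$ are affine.

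The finite measures $\mu_h$ on $\overline\Omega$ converge weakly to $\mu$. The functions $G_h\in C(\overline\Omega;\mathcal M)$ and $a_h,b_h\in C(\overline\Omega)$ converge uniformly to $G,a,b$, and $a_h<b_h$ holds on $\overline\Omega$ for all $h\ge0$.

Finally, $a,b\in C^1(\Omega)$, and $x\mapsto z(x)$ is continuous into $C^1(\Omega)$ with the topology of locally uniform convergence.

A discretization is called *nodal* if $\mu_h=\sum_im_i\delta_{\omega_i}$ with finitely many distinct nodes $\omega_i$ and masses $m_i>0$. Since $\mu$ has no atoms, $\max_im_i\to0$ follows. Only the nodal values of $G_h,a_h,b_h$ enter the discrete problem. It suffices to check their convergence at the nodes, because nodal errors can be extended by bump functions without increasing their maximum.

A discretization is called *variational*, following [9], if $\mu_h=\mu$, $a_h=a$, and $b_h=b$. We say that it has *convergent gradients* if each $z_h(x)$ is locally Lipschitz in $\Omega$ and $\nabla z_{h_k}(x_k)\to\nabla z(x)$ in $L^\infty_{\rm loc}(\Omega)$ whenever $h_k\to0$ and $x_k\to x$.

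**Example 2.1** Let $\Omega$ be a convex polytope with $d\le3$, and let $\mathcal M=L^2(\Omega)$ and $\mathtt Q=0$. Suppose that $\mathtt P$ takes values in $L^\infty(\Omega)$. Let $\mathtt S=(-\Delta)^{-1}$ with homogeneous Dirichlet conditions, so that $G$ is Green's function. The embedding $H^2(\Omega)\hookrightarrow C^{0,1/2}(\overline\Omega)$ shows $G\in C(\overline\Omega;L^2(\Omega))$. Interior regularity applied to $z(x)=\sigma^{-1}\mathtt S[\mathtt P[x]-\mathtt S[u(x)]]$ gives the required continuity into $C^1(\Omega)$.

Let $G_h$ be the discrete Green's function of piecewise linear elements on quasi-uniform meshes. For $y=\mathtt S[f]$ and its Galerkin approximation $y_h$, we have $\|y-y_h\|_\infty\le Ch^{2-d/2}\|f\|_{L^2(\Omega)}$, see [4]. By duality, $G_h\to G$ uniformly. Taking the mesh vertices as nodes and the integrals of the hat functions as masses gives mass lumping. Replacing $G_h(\omega_i)$ by local averages covers piecewise constant controls, as well as lumping in the cost function only.

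The variational discretization with the same $G_h$ has convergent gradients. This follows from interior regularity and the estimate
$$\|\nabla(y-y_h)\|_{L^\infty(\Omega_0)}\le C\big(\|y-I_hy\|_{W^{1,\infty}(\Omega_1)}+\|y-y_h\|_{L^2(\Omega)}\big)$$
from [14], where $\Omega_0\Subset\Omega_1\Subset\Omega$ and $I_h$ is nodal interpolation.

## 3 Notation and preliminaries

### 3.1 Notation

We write $t^\pm:=\max\{\pm t,0\}$ and $0^0:=1$. The symbol $\mathcal H^k$ denotes Hausdorff measure, and $|E|$ is the Lebesgue measure of $E\subset\mathbb R^n$. Constants $C$ do not depend on $h$. For a convex function $f$ on an open convex set $U\subset\mathbb R^n$, the Monge–Ampère measure of a Borel set $E\subset U$ is $|\bigcup_{x\in E}\partial f(x)|$.

The *slack* and the *side* of the nearest bound are
$$
s_h(x):=\min\{z_h(x)-a_h,\ b_h-z_h(x)\},\qquad \epsilon_h(x):=\operatorname{sign}(a_h+b_h-2z_h(x)).
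$$
For $h=0$, we set $\Gamma(x):=\{\omega\in\overline\Omega\mid s(x)(\omega)=0\}$, and $\theta(x)$ is the characteristic function of $\{s(x)>0\}$. Near $\Gamma(x)$, the side is locally constant, with value $1$ at the lower bound and $-1$ at the upper bound.

A *weight* is a Borel function $\theta\colon\overline\Omega\to[0,1]$. It is *admissible* at $(h,x)$ if it equals $1$ on $\{s_h(x)>0\}$ and $0$ on $\{s_h(x)<0\}$.

The constant gradient of the affine map $\ell_h$ is denoted by $L_h\in C(\overline\Omega)^n$. With $\mathtt N_h:=\sigma\mathtt K_h+\beta\mathtt I$ and $r_h:=-\langle G_h(\cdot),y_o\rangle_{\mathcal M}-\beta u_o$, we have
$$
\gamma_h(x)=\int\Big(\tfrac12u_h(x)\,\mathtt N_h[u_h(x)]+r_hu_h(x)\Big)d\mu_h+\text{const}_h, \tag{2}
$$
where the constants converge as $h\to0$. We set $g_h(x):=\mathtt N_h[u_h(x)]+r_h$. In Sects. 3–5, the only property of $r_h$ that we use is its convergence in $C(\overline\Omega)$. Thus, we are free to add a fixed continuous function to all $r_h$.

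### 3.2 Preliminary results

We will use the following theorem of Aleksandrov, see [7, Sects. 1.1 and 1.2]. If convex functions $f_k$ converge locally uniformly on $U$ to $f\in C^2(U)$, then their Monge–Ampère measures converge to $\det\nabla^2f\,dx$ when tested with functions from $C_c(U)$.

**Lemma 3.1** *For each weight $\theta$ and each $f\in C(\overline\Omega)$, the equation $w+\mathtt K_h[\theta w]=f$ has a unique solution $w=:\mathtt T_{h,\theta}[f]$ in $C(\overline\Omega)$. It satisfies $\|w\|_\infty\le C\|f\|_\infty$ with $C$ independent of $\theta$. Moreover,*
$$
\int\theta'\,\mathtt T_{h,\theta'}[f']\,f\,d\mu_h-\int\theta\,\mathtt T_{h,\theta}[f]\,f'\,d\mu_h=\int(\theta'-\theta)\,\mathtt T_{h,\theta'}[f']\,\mathtt T_{h,\theta}[f]\,d\mu_h \tag{3}
$$
*holds for all weights $\theta,\theta'$ and all $f,f'\in C(\overline\Omega)$.*

**Proof** The operator $\mathtt K_h$ is self-adjoint and positive semidefinite on $L^2(\mu_h)$. Hence, $\mathtt I+\sqrt\theta\,\mathtt K_h\sqrt\theta$ has an inverse of norm at most one. This determines $\sqrt\theta w$, and then $w=f-\mathtt K_h[\theta w]$. The bound follows from
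$$\|\mathtt K_h[\theta w]\|_\infty\le C\|\theta w\|_{L^1(\mu_h)}.$$
To obtain (3), substitute the defining equations for $f$ and $f'$ on the left. The terms containing $\mathtt K_h$ cancel by symmetry. □

For any two functions $z,z'$, there is a *secant weight* $\vartheta$ with $\Pi_hz'-\Pi_hz=\vartheta(z'-z)$. We take $\vartheta=1$ where both functions lie strictly between the bounds, and $\vartheta=0$ where both lie strictly beyond the same bound. Then (1) yields
$$
z_h(x')-z_h(x)=\mathtt T_{h,\vartheta}[L_h]\cdot(x'-x). \tag{4}
$$
For a weight $\theta$, we define the sensitivity, the adjoint, the gradient, and the Gauss–Newton matrix by
$$
\begin{aligned}
v_{h,\theta}&:=\mathtt T_{h,\theta}[L_h], & p_{h,\theta}(x)&:=\mathtt T_{h,\theta}[g_h(x)],\\
D_{h,\theta}(x)&:=\int\theta\,p_{h,\theta}(x)\,L_h\,d\mu_h, & H_{h,\theta}&:=\int\theta\,v_{h,\theta}\,\mathtt N_h[\theta v_{h,\theta}]^\top d\mu_h .
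\end{aligned}\tag{5}
$$
By (3), we also have $D_{h,\theta}(x)=\int\theta\,v_{h,\theta}\,g_h(x)\,d\mu_h$.

**Lemma 3.2** *Let $x_k\to x$ and $h_k\to0$, where $h_k=0$ is allowed, and abbreviate the index $h_k$ by $k$. Then $z_k(x_k)$, $u_k(x_k)$, and $g_k(x_k)$ converge uniformly to $z(x)$, $u(x)$, and $g(x)$, and $\gamma_k(x_k)\to\gamma(x)$.*

*Assume in addition that $\mu(\Gamma(x))=0$ and $f_k\to f$ in $C(\overline\Omega)$. Let $\theta_k$ be weights which eventually coincide with $\theta:=\theta(x)$ on each compact subset of $\overline\Omega\setminus\Gamma(x)$. Then*
$$
\int\theta_kf_k\,d\mu_k\to\int\theta f\,d\mu,\qquad \mathtt K_k[\theta_kf_k]\to\mathtt K[\theta f],\qquad \mathtt T_{k,\theta_k}[f_k]\to\mathtt T_{0,\theta}[f],
$$
*the last two in $C(\overline\Omega)$. In particular, all quantities in (5) converge.*

**Proof** The functions $\langle G(\omega),G(\cdot)\rangle_{\mathcal M}$, $\omega\in\overline\Omega$, form a compact subset of $C(\overline\Omega)$. Therefore, $\mathtt K_k[f_k]\to\mathtt K[f]$ uniformly whenever $f_k\to f$ uniformly. It follows that the residual
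$$\rho_k:=z(x)+\mathtt K_k[\Pi_kz(x)]-\ell_k(x_k)$$
tends to zero uniformly. With a secant weight $\vartheta_k$, we have $z(x)-z_k(x_k)=\mathtt T_{k,\vartheta_k}[\rho_k]$. Lemma 3.1 gives the convergence of $z_k(x_k)$, and the first part follows.

For the second part, note that $\theta f$ is continuous outside the closed null set $\Gamma(x)$. Small closed neighborhoods of this set have small $\mu_k$-measure for large $k$. This proves the first limit, and the second follows by the compactness just mentioned. Finally, $w:=\mathtt T_{0,\theta}[f]$ satisfies $w+\mathtt K_k[\theta_kw]-f_k\to0$ uniformly, so Lemma 3.1 gives the third. □

The condition on $\theta_k$ holds for weights admissible at $(h_k,x_k)$. It also holds for the secant weights in (4) between two points tending to $x$, and for products of such weights.

## 4 Properties of the continuous reduced objective

For $h=0$ and $\theta=\theta(x)$, we denote the quantities in (5) by $v(x)$, $p(x)$, $D(x)$, and $H_0(x)$. The gradient $\nabla s(x)$ below is taken with respect to $\omega$.

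**Definition 4.1** A parameter $x$ is *regular* if $\Gamma(x)\subset\Omega$, $\nabla s(x)\neq0$ on $\Gamma(x)$, and $H_0(x)$ is positive definite. The set of regular parameters is denoted by $\mathcal R$. For $x\in\mathcal R$, we set $\kappa(x):=\epsilon(x)p(x)$ on $\Gamma(x)$ and
$$
H_\pm(x):=\int_{\Gamma(x)}\kappa(x)^\pm\,\frac{v(x)\,v(x)^\top}{|\nabla s(x)|}\,d\mathcal H^{d-1},\qquad H(x):=H_0(x)+H_+(x)-H_-(x).
$$

Assumption 2.1 and Lemma 3.2 show that $\mathcal R$ is open and that $v$, $p$, and $H_0$ are continuous on it. By the implicit function theorem, the measure $|\nabla s(x)|^{-1}\mathcal H^{d-1}$ on $\Gamma(x)$ depends weakly continuously on $x$. Thus, $H_\pm$ are continuous on $\mathcal R$ as well.

**Lemma 4.1** *Let $x\in\mathcal R$ and $x_k,x_k'\to x$. Assume either that $h_k=0$ for all $k$, or that $h_k\to0$ for a variational discretization with convergent gradients. Then $\gamma_k$ is differentiable at $x_k$ and $x_k'$ for large $k$, $\nabla\gamma_k(x_k)\to D(x)$, and*
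$$
\nabla\gamma_k(x_k')-\nabla\gamma_k(x_k)=H(x)(x_k'-x_k)+o(|x_k'-x_k|). \tag{6}
$$
*In particular, $\gamma\in C^2(\mathcal R)$ with $\nabla\gamma=D$ and $\nabla^2\gamma=H$.*

**Proof** Cover $\Gamma(x)$ by finitely many $C^1$ charts in which $s(x)$ is the first coordinate. Along lines parallel to the first axis, $s_k(x_k)$ and $s_k(x_k')$ have slope $1+o(1)$. Hence, their zero sets are null sets for large $k$. Let $\theta_k,\theta_k'$ be the characteristic functions of their positivity sets.

For fixed $k$, the secant weight between $x_k$ and a point tending to $x_k$ converges to $\theta_k$ almost everywhere. By (2)–(4) and dominated convergence, $\gamma_k$ is differentiable at $x_k$ with gradient $D_{k,\theta_k}(x_k)$. The same holds at $x_k'$. Lemma 3.2 gives the convergence of these gradients.

Put $e_k:=x_k'-x_k$. Using (3), we write the left-hand side of (6) as
$$
\int\theta_kv_{k,\theta_k}\big(g_k(x_k')-g_k(x_k)\big)d\mu+\int(\theta_k'-\theta_k)\,v_{k,\theta_k'}\,\mathtt T_{k,\theta_k}[g_k(x_k')]\,d\mu .
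$$
By (4), we have $g_k(x_k')-g_k(x_k)=\mathtt N_k[\vartheta_kv_{k,\vartheta_k}\cdot e_k]$. Lemma 3.2 shows that the first integral equals $H_0(x)e_k+o(|e_k|)$.

In the second integral, the factor multiplying $\theta_k'-\theta_k$ converges uniformly to $v(x)p(x)$. Moreover, (4) gives
$$s_k(x_k')-s_k(x_k)=\epsilon(x)\,v(x)\cdot e_k+o(|e_k|)$$
uniformly near $\Gamma(x)$. Consider one of the coordinate lines, and let $\omega$ be its intersection with $\Gamma(x)$. On this line, $\theta_k'-\theta_k$ is supported in an interval of length $O(|e_k|)$ which shrinks to $\omega$. Its integral along the line equals $(\epsilon(x)v(x))(\omega)\cdot e_k+o(|e_k|)$, uniformly over the lines. By Fubini's theorem and a partition of unity, the second integral equals $(H_+(x)-H_-(x))e_k+o(|e_k|)$. □

## 5 The nodal discretization

Throughout this section, the discretization is nodal. A subscript $i$ or $j$ denotes evaluation at the corresponding node.

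### 5.1 Stationary points of the discrete problem

Fix $h>0$. At each node, $z_h(x)$ is below the lower bound, on it, between the bounds, on the upper bound, or above it. A *stratum* is a nonempty set $X$ consisting of all parameters with a prescribed status at every node.

Let $I=I(X)$ be the set of *biactive* nodes, i.e., those at which $z_h(x)$ is on a bound. Let $\theta_X$ equal $1$ at the nodes with $s_h(x)\ge0$ and $0$ at all other nodes. We write $\mathtt T_X$, $v_X$, and $H_X$ for the corresponding objects from Lemma 3.1 and (5).

For the prescribed statuses, equation (1) becomes a linear equation. Its solution $z_X(x)$ is an affine function of $x\in\mathbb R^n$ with gradient $v_X$. By uniqueness in (1), $X$ is the set on which $z_X$ has the prescribed statuses. Hence, $X$ is a relatively open convex polyhedron, and the normals of its defining equations are $v_{X,j}$, $j\in I$. On $X$, the function $\gamma_h$ agrees with a quadratic function $\gamma_X$ which has Hessian $H_X$ and satisfies $\nabla\gamma_X(x)=D_{h,\theta_X}(x)$.

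**Definition 5.1** The discrete problem is in *general position* if the vectors $v_{X,j}$, $j\in I(X)$, are linearly independent for every stratum $X$.

A point $x$ is *C-stationary* for the tilt $c$ if $c+D_{h,\theta}(x)=0$ for some admissible weight $\theta$. Its *index* is the number of biactive nodes at which $\epsilon_h(x)\,p_{h,\theta}(x)<0$.

This is the C-stationarity system of [5, Definition 5.1] for the discrete problem, with the multipliers $\bar w=-\theta p_{h,\theta}/\sigma$ and $\bar\xi=-(1-\theta)p_{h,\theta}$. Lemma 5.2 will show that the index is well defined in general position.

**Lemma 5.1** *For fixed $h$, general position holds for all nodal bounds outside a finite union of hyperplanes.*

**Proof** Fix a choice of statuses for which $\sum_{j\in I}\alpha_jv_{X,j}=0$ with some $\alpha\ne0$. The vectors $v_{X,j}$ do not depend on the bounds, and $z_X$ does not depend on the bounds at the nodes in $I$. Thus, $\sum_j\alpha_jz_{X,j}(x)$ is independent of $x$ and is an affine function of the bounds at the other nodes. If these statuses occur, it equals the same linear combination of the bounds attained on $I$. This confines the bounds to a hyperplane. □

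Let $x\in X$. We regard vectors in $\mathbb R^I$ as nodal functions which vanish outside $I$. For $t\in\mathbb R^I$, define
$$
p[t]:=\mathtt T_X\big[g_h(x)+\mathtt K_h[\epsilon t]\big],\qquad
c[t]:=-\nabla\gamma_X(x)+\sum_{j\in I}m_jt_j\epsilon_jv_{X,j}, \tag{7}
$$
where $\epsilon=\epsilon_h(x)$. Furthermore, set $\kappa_j(x):=\epsilon_jp[0]_j$ and
$$
\mathcal T(x):=\{t\in\mathbb R^I\mid t_j\in\operatorname{conv}\{0,\epsilon_jp[t]_j\}\text{ for all }j\in I\}.
$$

**Lemma 5.2** *Let $x\in X$.*

*(a) The point $x$ is C-stationary for $c$ if and only if $c=c[t]$ for some $t\in\mathcal T(x)$. The associated adjoint is $p[t]$.*

*(b) If $0\le t_j\le\epsilon_jp[t]_j$ for all $j\in I$, then $x$ is a local minimizer of (IOC$_h(c[t])$).*

*(c) In general position, the local minimizers are exactly the C-stationary points of index zero.*

**Proof** Put $\pi:=\theta_Xp[t]-\epsilon t$ and $g:=g_h(x)$. The definition of $\mathtt T_X$, identity (3), and the equation $v_X=L_h-\mathtt K_h[\theta_Xv_X]$ give
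$$
p[t]+\mathtt K_h[\pi]=g,\qquad c[t]=-\int\pi L_h\,d\mu_h. \tag{8}
$$
If $t\in\mathcal T(x)$, then $\pi=\theta p[t]$ at the nodes for an admissible $\theta$. Thus, $p[t]=p_{h,\theta}(x)$ and $c[t]=-D_{h,\theta}(x)$. Conversely, given an admissible $\theta$, choose $t_j:=(1-\theta_j)\epsilon_jp_{h,\theta}(x)_j$. Then $p_{h,\theta}(x)$ solves the equation defining $p[t]$. This proves (a).

For small $e\in\mathbb R^n$, let $\dot z$ and $\dot u$ be the increments of $z_h$ and $u_h$ between $x$ and $x+e$. Put $\zeta_j:=\epsilon_j\dot z_j$ for $j\in I$. We have $\dot z+\mathtt K_h[\dot u]=L_h\cdot e$, and $\dot u=\theta_X\dot z+\epsilon\zeta^-$ at the nodes. By (8),
$$\int g\dot u\,d\mu_h+c[t]\cdot e=\int(p[t]\dot u-\pi\dot z)\,d\mu_h.$$
The integrand on the right vanishes at the nodes outside $I$. Together with (2), we obtain
$$
\gamma_h(x+e)-\gamma_h(x)+c[t]\cdot e=\sum_{j\in I}m_j\Big(t_j\zeta_j^++(\epsilon_jp[t]_j-t_j)\zeta_j^-\Big)+\tfrac12\int\dot u\,\mathtt N_h[\dot u]\,d\mu_h. \tag{9}
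$$
The last term is nonnegative and of order $|e|^2$. This proves (b).

Now assume general position. Given a small $\zeta\in\mathbb R^I$, we can choose $e=O(|\zeta|)$ such that
$$\dot z:=v_X\cdot e-\mathtt T_X\big[\mathtt K_h[\epsilon\zeta^-]\big]$$
equals $\epsilon_j\zeta_j$ at all $j\in I$. Then $z_h(x)+\dot z$ solves (1) at $x+e$. Hence, every small $\zeta$ occurs in (9).

If $x$ is a local minimizer for $c$, then $c+\nabla\gamma_X(x)$ is orthogonal to $X$, so $c=c[t]$ for a unique $t$. Taking positive and negative multiples of unit vectors for $\zeta$ in (9) yields $0\le t_j\le\epsilon_jp[t]_j$. With (a) and (b), this proves (c). □

The next observation is used repeatedly. Let $Y\subset\mathcal R$ be compact. By Lemma 3.2, for small $h$, the matrix $H_X$ is positive definite for every stratum meeting a fixed neighborhood of $Y$. Each of these strata contains at most one C-stationary point or local minimizer for a given tilt. All local minimizers in $Y$ are strict.

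Lemma 3.2 also gives the following implication for $\bar x\in\mathcal R$. If $h_k\to0$, $x_k\to\bar x$, and the nodes $\omega_{j_k}$ are biactive at $(h_k,x_k)$, then
$$
\omega_{j_k}\to\omega\quad\Longrightarrow\quad\omega\in\Gamma(\bar x)\ \text{ and }\ \kappa_{j_k}(x_k)\to\kappa(\bar x)(\omega). \tag{10}
$$

**Lemma 5.3** *Let $\bar x\in\mathcal R$ and $\kappa(\bar x)>0$ on $\Gamma(\bar x)$. Then there is a ball around $\bar x$ on which $\gamma_h$ is strictly convex for all small $h$. General position is not required.*

**Proof** By (10), we have $\kappa_j(x)>0$ at all biactive nodes if $x$ is close to $\bar x$ and $h$ is small. Lemma 5.2(b) with $t=0$ shows that $\gamma_h$ has a local affine support at every such $x$. A continuous function with this property on a ball is convex. Convexity is strict because all the matrices $H_X$ involved are positive definite. □

### 5.2 The limit of the counting measures

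Assume general position for all $h$, so that $|I(X)|\le n$. Let $\mathcal C_h^l(c)$ be the set of C-stationary points of index $l$ for the tilt $c$. For $\tau\in[0,1]$, we consider the measures
$$
\nu_{h,\tau}(E):=\int_{\mathbb R^n}\sum_{l=0}^n\tau^l\,\#\big(\mathcal C_h^l(c)\cap E\big)\,dc .
$$

**Lemma 5.4** *Let $Y\subset\mathcal R$ be compact. For small $h$, there is a finite measure $\lambda_h$ on $Y$, independent of $\tau$ and $r_h$, such that $\nu_{h,\tau}=W_{h,\tau}\lambda_h$ on $Y$ and*
$$
W_{h,\tau}(x)=\prod_{j\text{ biactive at }x}\big(\kappa_j(x)^++\tau\kappa_j(x)^-\big)+o(1)
$$
*uniformly in $x\in Y$ as $h\to0$.*

**Proof** Let $X$ be a stratum meeting $Y$. Formula (7) defines an affine map $(x,t)\mapsto c[t]$ on $\operatorname{aff}X\times\mathbb R^I$, a space of dimension $n$. Its linear part is
$$(e,t)\mapsto-H_Xe+\sum_jm_jt_j\epsilon_jv_{X,j},$$
where $e$ is orthogonal to all $v_{X,j}$. If this expression vanishes, multiplication by $e$ gives $e=0$, and general position gives $t=0$. Hence, the map is bijective. The absolute value $J_X$ of its Jacobian does not depend on $r_h$.

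Define $\lambda_h$ to be $J_X\mathcal H^{n-|I(X)|}$ on each $X\cap Y$. If $t\in\mathcal T(x)$ has no zero entry, the index is the number of its negative entries. By Lemma 5.2(a) and a change of variables, the density of $\nu_{h,\tau}$ is
$$
W_{h,\tau}(x)=\int_{\mathcal T(x)}\tau^{\#\{j\,\mid\, t_j<0\}}\,dt ,
$$
which is understood as $1$ if $I$ is empty.

By Lemma 3.1, we have $\|p[t]-p[0]\|_\infty\le Cn\max_im_i\,|t|_\infty$, and the numbers $\kappa_j=\kappa_j(x)$ are uniformly bounded. Since $\max_im_i\to0$, the sets $\mathcal T(x)$ are uniformly bounded for small $h$. Consequently, there are numbers $\delta_h\to0$, independent of $x\in Y$, with
$$
\prod_{j\in I}\big[-(\kappa_j^--\delta_h)^+,\ (\kappa_j^+-\delta_h)^+\big]\subset\mathcal T(x)\subset\prod_{j\in I}\big[-\kappa_j^--\delta_h,\ \kappa_j^++\delta_h\big].
$$
Integration over these two boxes proves the claim. □

We will determine the limit of $\nu_{h,\tau}$ without computing $\lambda_h$. Define continuous functions $A_0,\dots,A_n$ on $\mathcal R$ by
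$$
\det\big(H_0(x)+H_+(x)+\tau H_-(x)\big)=\sum_{l=0}^nA_l(x)\,\tau^l .
$$

**Theorem 5.1** *Let the discretization be nodal and in general position for all $h$. Then, for $l=0,\dots,n$ and every $\varphi\in C_c(\mathcal R\times\mathbb R^n)$,*
$$
\lim_{h\to0}\int_{\mathbb R^n}\sum_{x\in\mathcal C_h^l(c)}\varphi(x,c)\,dc=\int_{\mathcal R}\varphi\big(x,-\nabla\gamma(x)\big)\,A_l(x)\,dx. \tag{11}
$$
*In particular, the limit density of the discrete local minimizers is $A_0=\det(H_0+H_+)$.*

**Proof** Fix $\tau\in[0,1]$ and put $A:=\det(H_0+H_++\tau H_-)$. We first show that, for each $\bar x\in\mathcal R$ and each $\eta>0$, there is a ball $U$ around $\bar x$ such that
$$
\limsup_{h\to0}\Big|\int\phi\,d\nu_{h,\tau}-\int\phi A\,dx\Big|\le\eta\int\phi\,dx\qquad\text{for all }0\le\phi\in C_c(U). \tag{12}
$$
In the following steps, constants may depend on $\bar x$, and $U$ is shrunk finitely many times.

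*Step 1: convex comparison problems.* Let $w\in C(\Gamma(\bar x))$ be positive. Choose $q\in C(\overline\Omega)$ with $q=\epsilon(\bar x)w$ on $\Gamma(\bar x)$, and add the continuous function
$$
q+\mathtt K[\theta(\bar x)q]-g(\bar x)
$$
to every $r_h$, including $h=0$. We mark the objects of the modified problem by a superscript $w$. The lower level problems, the strata, $\mathcal R$, $H_0$, and $\lambda_h$ are unchanged. By construction, $p^w(\bar x)=q$, so $\kappa^w(\bar x)=w$. Lemma 4.1 gives
$$
\nabla^2\gamma^w(\bar x)=H_0(\bar x)+\int_{\Gamma(\bar x)}w\,\frac{v(\bar x)v(\bar x)^\top}{|\nabla s(\bar x)|}\,d\mathcal H^{d-1}. \tag{13}
$$

By Lemma 5.3, $\gamma_h^w$ is strictly convex on a ball $U$ for small $h$. For $x\in U$, Lemma 5.2(c) shows that $-c\in\partial\gamma_h^w(x)$ holds exactly if $x$ is C-stationary of index zero for $c$. By strict convexity, there is at most one such $x$ for each $c$. Hence, $\nu^w_{h,0}$ is the Monge–Ampère measure of $\gamma_h^w$ on $U$. Since $\gamma_h^w\to\gamma^w$ locally uniformly by Lemma 3.2, Aleksandrov's theorem yields
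$$
\int\phi\,W^w_{h,0}\,d\lambda_h\to\int\phi\,\det\nabla^2\gamma^w\,dx\qquad\text{for all }\phi\in C_c(U). \tag{14}
$$

*Step 2: a bound for $\lambda_h$.* Take $w\equiv1$. By (10) and Lemma 5.4, we have $W^w_{h,0}\ge\frac12$ on a small ball $U$ for small $h$. Thus, (14) implies
$$
\limsup_{h\to0}\int\phi\,d\lambda_h\le C\int\phi\,dx\qquad\text{for all }0\le\phi\in C_c(U). \tag{15}
$$

*Step 3: comparison.* For $\delta\in(0,1)$, take $w:=\kappa(\bar x)^++\tau\kappa(\bar x)^-+\delta$. Apply (10) to the original and to the modified problem. If $U$ and $h$ are small, it gives $\kappa_j^w(x)>0$ and
$$|\kappa_j^w(x)-\kappa_j(x)^+-\tau\kappa_j(x)^-|\le2\delta$$
for all $x\in U$ and all nodes biactive at $x$. There are at most $n$ such nodes. Lemma 5.4 therefore shows $|W^w_{h,0}-W_{h,\tau}|\le C\delta$ on $U$ for small $h$, with $C$ independent of $\delta$.

By (13) and continuity, we also have $|\det\nabla^2\gamma^w-A|\le C\delta$ on $U$ after shrinking this ball. Combining these two estimates with (14) and (15) proves (12) for sufficiently small $\delta$.

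*Step 4: conclusion.* A partition of unity turns (12) into $\int\phi\,d\nu_{h,\tau}\to\int\phi A\,dx$ for all $\phi\in C_c(\mathcal R)$. Both sides are polynomials in $\tau$ of degree at most $n$, so their coefficients converge.

Finally, by Lemma 3.2, C-stationary points in a compact subset of $\mathcal R$ satisfy $c=-\nabla\gamma(x)+o(1)$ uniformly. The measures $\nu_{h,1}$ are bounded on that subset. We may thus replace $\varphi(x,c)$ by $\varphi(x,-\nabla\gamma(x))$ on the left of (11), which completes the proof. □

**Remark 5.1** We have $\sum_l(-1)^lA_l=\det\nabla^2\gamma$. Thus, the signed count of the discrete C-stationary points has the same limit as it would have under $C^2$ convergence. The additional points cancel in this sum.

**Remark 5.2** At a regular parameter, the biactive set $\Gamma(x)$ has measure zero. Pointwise stationarity conditions that hold almost everywhere therefore impose nothing on it. Nevertheless, $\kappa(x)\ge0$ is precisely the sign condition of strong stationarity on this set, and the matrix $H_-$ measures its violation.

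## 6 Spurious local minimizers

### 6.1 The number of minimizers near a critical point

Let $\bar x\in\mathcal R$ be such that $\nabla^2\gamma(\bar x)$ is invertible, and put $\bar c:=-\nabla\gamma(\bar x)$. Choose an open ball $U$ around $\bar x$ such that $\overline U\subset\mathcal R$ and $-\nabla\gamma$ is a diffeomorphism near $\overline U$. Let $V$ be an open ball around $\bar c$ with $\overline V\subset-\nabla\gamma(U)$.

For $c\in\overline V$, the continuous problem has exactly one critical point $x(c)$ in $\overline U$. Let $N_h(c)$ be the number of local minimizers of (IOC$_h(c)$) in $U$, and define
$$
N_\infty(x):=\frac{\det(H_0(x)+H_+(x))}{|\det(H_0(x)+H_+(x)-H_-(x))|}.
$$

**Theorem 6.1** *Let the discretization be nodal and in general position for all $h$. Let $N$ be a positive integer with $N_\infty(x(c))>N-1$ for all $c\in\overline V$.*

*(a) The local minimizers counted by $N_h(c)$ are strict for small $h$ and converge to $x(c)$, uniformly in $c\in V$. For every $\psi\in C_c(V)$,*
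$$\int\psi(c)\,N_h(c)\,dc\to\int\psi(c)\,N_\infty(x(c))\,dc.$$

*(b) Every $c\in V$ is a limit of tilts $c_h$ with $N_h(c_h)\ge N$ for all small $h$. The set*
$$E:=\{c\in V\mid N_h(c)\ge N\text{ for infinitely many }h\}$$
*is residual in $V$.*

*(c) Suppose that $\Omega$ is an interval and that $G$, $a$, $b$, $u_o$, and all $\mathtt Q[x]$ are Lipschitz continuous. Suppose also that $G_h,a_h,b_h$ have uniform errors $O(h)$, that $m_i\ge h/C$, and that $|\mu_h(\Omega')-\mu(\Omega')|\le Ch$ for all intervals $\Omega'\subset\overline\Omega$. Then*
$$\liminf_{h\to0}|\{c\in V\mid N_h(c)\ge N\}|>0,$$
*and $E$ has full measure in $V$.*

**Proof** (a) Strictness was noted before (10). By Lemma 3.2, the counted points satisfy $c+\nabla\gamma(x)=o(1)$ uniformly, so they converge to $x(c)$. Take $\chi\in C_c(U)$ equal to one near $x(\overline V)$, and apply (11) with $l=0$ to $\chi(x)\psi(c)$. The substitution $c=-\nabla\gamma(x)$ gives the formula.

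(b) Let $B\subset V$ be an open ball. By (a), $N_h\le N-1$ cannot hold throughout $B$ when $h$ is small. Shrinking $B$ proves the first claim. Strict local minimizers persist under small changes of the tilt, so $\{c\in V\mid N_h(c)\ge N\}$ is open for small $h$. For each small $h_0$, the union of these sets over $h<h_0$ is open and dense. Hence, $E$ is residual.

(c) We show that $N_h$ is uniformly bounded. The condition on $\mu_h$ implies that the quadrature error for a bounded function of bounded variation is $O(h)$. For $x\in\overline U$, the functions $z(x)$, $u(x)$, and $p(x)$ are uniformly Lipschitz in $\omega$, and $\theta(x)$ has a bounded number of jumps. The first residual in the proof of Lemma 3.2 is therefore $O(h)$. This gives $\|z_h(x)-z(x)\|_\infty\le Ch$ and $\|g_h(x)-g(x)\|_\infty\le Ch$.

By transversality, any set of the form $\{|s(x)|\le Ch\}$ is covered by a bounded number of intervals of length $O(h)$. It thus contains a bounded number of nodes, of total mass $O(h)$. Consequently, every admissible weight $\theta$ satisfies $\|\theta-\theta(x)\|_{L^1(\mu_h)}=O(h)$. The residual in the adjoint equation is then $O(h)$ as well, and we obtain $|D_{h,\theta}(x)-\nabla\gamma(x)|\le Ch$.

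It follows that all C-stationary points in $U$ lie within distance $Ch$ of $x(c)$. On this ball, $z_h$ differs from $z(x(c))$ by $O(h)$, so only a bounded number of nodes can change their status. The ball meets a bounded number of strata, and each contains at most one C-stationary point. Hence, $N_h\le C$ on $V$.

For every ball $B\subset V$, we now have
$$\int_BN_h\,dc\le(N-1)|B|+C\,|B\cap\{N_h\ge N\}|.$$
By (a), there is an $\eta>0$, independent of $B$, with $\liminf_h|B\cap\{N_h\ge N\}|\ge\eta|B|$. This proves the first claim and gives $|E\cap B|\ge\eta|B|$. Lebesgue's density theorem shows that $V\setminus E$ is a null set. □

One can always take $N=1$, even if $\bar x$ is a saddle point or a local maximizer. If $\bar x$ is a local minimizer, then $N_\infty(\bar x)\ge1$, with equality exactly if $H_-(\bar x)=0$. Otherwise, one can take $N=2$ after shrinking $V$. Part (c) covers mass lumping in Example 2.1 for $d=1$, provided that $a$, $b$, and $u_o$ are Lipschitz and the nodal bounds are in general position with errors $O(h)$.

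Without general position, the formula remains an upper bound.

**Proposition 6.1** *Let the discretization be nodal, and let $0\le\varphi\in C_c(\mathcal R\times\mathbb R^n)$. Denote by $\Sigma_h$ the integral over $c$ of the sum of $\varphi(x,c)$ over all local minimizers $x$ of (IOC$_h(c)$). Then*
$$\limsup_{h\to0}\Sigma_h\le\int_{\mathcal R}\varphi(x,-\nabla\gamma(x))\,A_0(x)\,dx.$$

**Proof** Fix a small $h$. The relevant local minimizers are strict, and their number is bounded by the number of strata. Since $\gamma_h$ depends continuously on the nodal bounds, locally uniformly in $x$, these minimizers persist under small changes of the bounds. By Lemma 5.1 and Fatou's lemma, there is a change of size at most $h$ which achieves general position and decreases $\Sigma_h$ by at most $h$. Apply Theorem 5.1 to the changed discretization. □

The next result shows that the additional minimizers are caused by the nodal treatment of the controls.

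**Proposition 6.2** *Let the discretization be variational with convergent gradients, and let $\bar x\in\mathcal R$ with $\nabla^2\gamma(\bar x)$ invertible. Then there is a ball around $\bar x$ in which (IOC$_h(c)$) has exactly one critical point for all small $h$ and all $c$ near $-\nabla\gamma(\bar x)$. This point is a local minimizer if and only if $\nabla^2\gamma(\bar x)$ is positive definite.*

**Proof** Put $\bar H:=\nabla^2\gamma(\bar x)$, and let $\eta$ be half its smallest singular value. By Lemma 4.1, there is a ball on which $\gamma_h$ is differentiable and $x\mapsto\nabla\gamma_h(x)-\bar Hx$ is $\eta$-Lipschitz for all small $h$. Moreover, $\nabla\gamma_h(\bar x)\to\nabla\gamma(\bar x)$. Existence and uniqueness follow from the contraction principle for $x\mapsto x-\bar H^{-1}(\nabla\gamma_h(x)+c)$.

If $\bar H$ is positive definite, $\gamma_h$ is convex on the ball. Otherwise, it is strictly concave along an eigenvector for a negative eigenvalue of $\bar H$. □

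### 6.2 Examples

In the first example, the discrete minimizers can be counted by hand.

**Example 6.1** Let $n=1$, $\Omega=(0,1)$, $G_h=0$, $\mathtt Q[x]=x$, and $\beta=1$. Choose $a(\omega)=\omega$, $b(\omega)=\omega+2$, and $u_o(\omega)=\omega+\alpha$ with $\alpha>0$. For $x\in(0,1)$, we find
$$u(x)(\omega)=\max\{x,\omega\},\qquad\gamma'(x)=\tfrac12x^2-\alpha x,\qquad H_0=x,\quad H_+=0,\quad H_-=\alpha.$$
Hence, $N_\infty(x)=x/|x-\alpha|$.

Take the nodes $\omega_i=(i-\frac12)h$ with masses $h$, where $1/h\in\mathbb N$. All kinks in $(0,1)$ are concave. On the interval between two nodes with midpoint $\xi\in h\mathbb N$, we have $\gamma_h'(x)=\gamma'(\xi)+\xi(x-\xi)$. This interval contains a local minimizer exactly if $|c+\gamma'(\xi)|<\xi h/2$. Near $x(c)$, the inequality describes an interval of length $(N_\infty(x(c))+o(1))h$. Thus, $N_h(c)$ differs from $N_\infty(x(c))$ by at most $1+o(1)$.

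For $\alpha=0.6$ and $x(c)=0.5$, a strict local maximizer of the continuous problem is approached by at least four discrete local minimizers on every sufficiently fine mesh of this family.

For Poisson's equation, the limit can take any value permitted by the formula.

**Example 6.2** Consider Example 2.1 with $\beta=0$, $a=-1$, and $b=1$. Choose $0\le\bar z\in C_c^\infty(\Omega)$ such that $1$ is a regular value of $\bar z$. Choose $v_1,\dots,v_n\in C_c^\infty(\Omega)$ whose restrictions to $\Gamma:=\{\bar z=1\}$ are linearly independent. Let $\theta$ be the characteristic function of $\{\bar z<1\}$, and put $\bar y:=\mathtt S[\min\{\bar z,1\}]$. For $\alpha>0$, define
$$
\mathtt P[x]:=\bar y-\sigma\Delta\bar z+\sum_{j=1}^nx_j\big(\mathtt S[\theta v_j]-\sigma\Delta v_j\big),\qquad
y_o:=\bar y+\alpha\Delta\bar z-\frac\alpha\sigma\,\mathtt S[\theta\bar z].
$$
Substitution into (1) and (5) gives $z(0)=\bar z$, $v(0)=(v_1,\dots,v_n)$, and $p(0)=\alpha\bar z$. Since $\mathtt S$ is injective, $H_0(0)$ is positive definite, and $0\in\mathcal R$. On $\Gamma$, we have $\kappa(0)=-\alpha$. Thus, $H_+(0)=0$ and $H_-(0)=\alpha M$ for a positive definite matrix $M$ independent of $\alpha$.

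Let $0<\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of $H_0(0)^{-1}M$. Then
$$N_\infty(0)=\prod_{j=1}^n|1-\alpha\lambda_j|^{-1}.$$
Take the tilt $-\nabla\gamma(0)$. For $\alpha<1/\lambda_n$, the origin is a nondegenerate local minimizer, and $N_\infty(0)$ runs through $(1,\infty)$. For $\alpha>1/\lambda_1$, it is a nondegenerate local maximizer, and $N_\infty(0)$ runs through $(0,\infty)$.

The last example shows that general position cannot be dropped from Theorem 5.1.

**Example 6.3** Modify Example 6.1 by taking $\Omega=(-1,1)$, $a(\omega)=\omega^2$, $b=2$, and $u_o(\omega)=\omega^2-\omega$. For $x\in(0,1)$, we have $H_0=2\sqrt x$ and $H_+=H_-=\frac12$, so $N_\infty(x)>1$. If the nodes and masses are symmetric about zero, the kinks at $\pm\omega_i$ cancel. Then $\gamma_h'(x)=\sum_im_i(x-\omega_i^2)^+$ on $(0,1)$. This function is strictly increasing near each fixed $x\in(0,1)$ for small $h$, so there is at most one local minimizer there.

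## 7 Conclusions

Near regular parameters, nodal discretizations in general position have a mean number of local minimizers whose limit is given by the continuous problem alone. This limit equals the continuous count only near local minimizers with $H_-=0$. Elsewhere, mesh refinement does not remove the excess in the mean, and discrete local minimizers can converge to saddle points or local maximizers. This gives a further reason for using global methods such as those in [5,6], or for using variational discretization in combination with local methods.

For $d\ge2$, we have determined the mean of $N_h$ and shown that additional minimizers occur on infinitely many meshes for a residual set of tilts. We have not shown that the measure of the affected tilts stays bounded away from zero. It would be interesting to find the limit distribution of $N_h$ for random meshes. Our results also do not cover parameters whose biactive set has positive measure, such as the deliberately degenerate global minimizer of the numerical example in [5].
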